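# A SHARP LOGARITHMIC LAW FOR TERMINAL POINT TRACKING IN THE TWO-DIMENSIONAL NONLOCAL CAHN–HILLIARD NAVIER–STOKES SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dharmatti and Greeshma analysed two pointwise tracking problems for the local Cahn–Hilliard Navier–Stokes system and left the nonlocal system open. We determine how far their theory extends to the nonlocal system in two dimensions, with a smooth kernel, constant viscosity, bounded mobility $m$ and a potential $F$ such that $mF''\ge\alpha>0$. For regular potentials with $mF''$ of polynomial growth and Lipschitz mobility, the control to state operator is differentiable and first order conditions hold. However, the adjoint of the terminal time problem is square integrable only if all terminal targets are met exactly. Moreover, under the bound $|U|\le M$ on the control, the terminal sensors raise the optimal value by only $(4\pi\Theta+o(1))/\log M$. Here $\Theta$ is a sum of squared distances to the targets in the metric $\sqrt{mF''}\,ds$. If $\Theta>0$, the problem without a bound has no solution. The main step is a sharp lower bound for the cost of changing a point value. Among strong solutions, this bound also holds for the logarithmic potential.

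## Introduction

A cost functional built on sensor readings is informative only if the control has to pay for changing those readings. In this work we compute that price for a nonlocal model of a binary fluid.

Let $\Omega\subset\mathbb R^2$ be a bounded, connected, smooth domain, and put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. We consider the nonlocal Cahn–Hilliard Navier–Stokes (CHNS) system with a mass source $U$,

$$
\begin{aligned}
&\partial_t\varphi+\mathbf u\cdot\nabla\varphi=\nabla\cdot(m(\varphi)\nabla\mu)+U,\qquad \mu=F'(\varphi)-J*\varphi &&\text{in }Q,\\
&\partial_t\mathbf u-\nu\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u+\nabla \mathrm p=\mu\nabla\varphi,\qquad\nabla\cdot\mathbf u=0&&\text{in }Q,\\
&\partial_{\mathbf n}\mu=0,\quad \mathbf u=\mathbf 0\ \text{ on }\Sigma,\qquad \varphi(0)=\varphi_0,\quad\mathbf u(0)=\mathbf u_0&&\text{in }\Omega,
\end{aligned}\tag{1.1}
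$$

where $(J*\varphi)(x)=\int_\Omega J(x-y)\varphi(y)\,dy$. Given distinct points $x_1,\dots,x_k\in\Omega$, target values $\Phi^i$ and a target velocity $\mathbf u_d$, let

$$
\begin{aligned}
\mathcal J_1(U)&=\frac12\sum_{i=1}^k\int_0^T(\varphi(x_i,t)-\Phi^i)^2dt+\frac12\int_Q|\mathbf u-\mathbf u_d|^2+\frac12\int_\Omega|\mathbf u(T)-\mathbf u_d(T)|^2+\frac12\int_QU^2,\\
\mathcal J_2(U)&=\mathcal J_1(U)+\frac12\sum_{i=1}^k(\varphi(x_i,T)-\Phi^i)^2 .
\end{aligned}
$$

We minimise these over $\mathcal U_M=\{U\in L^\infty(Q):|U|\le M\}$ and over $\mathcal U=\bigcup_{p>2}L^p(Q)$.

Dharmatti and Greeshma [4] introduced these two functionals for the local system, where $\mu=-\Delta\varphi+F'(\varphi)$. There the terminal point values of the linearised state are bounded by the $L^2(Q)$ norm of the control, and both adjoints are constructed in $L^2(Q)$. Their concluding remarks pose the nonlocal case as an open problem. Their later paper [5] treats approximate controllability at finitely many points, again for the local equation.

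Optimal control of nonlocal CHNS systems with distributed observations is studied in [8, 9]. Pointwise tracking is studied in [10] for the stationary Navier–Stokes equations, and in [14] for parabolic problems with observations that are pointwise either in space or in time.

Our assumptions are [A1]–[A3] of Section 2. The first two require a smooth kernel, constant viscosity, bounded mobility and $mF''\ge\alpha>0$. The third selects regular potentials, including the quartic one. The results involve the distance

$$
d(s_1,s_2)=\Big|\int_{s_1}^{s_2}\sqrt{m(s)F''(s)}\,ds\Big| .
$$

1. Under [A1]–[A3], differentiability and the optimality conditions extend to (1.1). The $L^2$ adjoint of $\mathcal J_2$ exists if and only if every terminal target is met (Theorems 3.1 and 3.3).

2. Assume [A1], [A2], and that $U=0$ has a strong solution $\varphi^0$. Among strong solutions with $|U|\le M$ and $\varphi(x_i,T)=\Phi^i$ for all $i$, the infimum of $\frac12\int_QU^2$ is
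$$
\frac{4\pi\sum_i d(\varphi^0(x_i,T),\Phi^i)^2+o(1)}{\log M}\qquad\text{as }M\to\infty
$$
(Theorem 4.1). Singular potentials are allowed here.

3. Under [A1]–[A3], a law of the same form gives $\min_{\mathcal U_M}\mathcal J_2-\min_{\mathcal U}\mathcal J_1$. Along subsequences, the optimal controls of $\mathcal J_2$ converge to minimisers of $\mathcal J_1$, although the terminal readings converge to their targets (Theorem 5.2). Thus the terminal sensors report success while their effect on the optimal value disappears.

For the linear heat equation, the rate $1/\log M$ is elementary: the heat kernel satisfies $\|G_s\|_{L^2(\mathbb R^2)}^2=1/(8\pi s)$. The same mechanism underlies the Brezis–Gallouët inequality [2] and its sharp form [11]. In (1.1), a control of vanishing norm changes $\varphi$, and hence the diffusivity, by an amount of order one. Linearisation therefore gives the wrong constant in general, and no upper bound on the diffusivity is available in advance.

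Our lower bound uses an iteration over levels and scales. This idea is due to Kilpeläinen and Malý [12] and was applied to porous medium equations in [1, 15]. Those works give potential estimates with unspecified constants. We use a large ratio between consecutive scales and compare with a heat kernel at each step, which yields the sharp constant and the metric $d$. The matching controls come from a parabolic version of Moser's logarithmic functions [16].

Section 2 collects the preliminary estimates. Section 3 contains the differentiability and optimality theory. In Section 4 we prove the lower bound and construct controls that attain it asymptotically. Section 5 applies this to the tracking problem.

## 2. Notations and Preliminary results

We write $H=L^2(\Omega)$, with norm $\|\cdot\|$ and product $(\cdot,\cdot)$, and $V=H^1(\Omega)$. The usual solenoidal subspaces of $L^2$ and $H^1_0$ are $\mathbb G_{div}$ and $\mathbb V_{div}$, and $\mathbb P$ is the Leray projection. We put

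$$
W_p=W^{1,p}(0,T;L^p(\Omega))\cap L^p(0,T;W^{2,p}(\Omega)),\qquad Y_p=W_p^{1-1/p,\,(1-1/p)/2}(\Sigma).
$$

The space $\mathbb W$ consists of the solenoidal fields with components in $W_3$ that vanish on $\Sigma$. Further, $G_s(x)=(4\pi s)^{-1}e^{-|x|^2/4s}$, $\Pi_N$ is the truncation to $[-N,N]$, and $\Lambda=\log M$.

We assume [A1] and [A2] throughout, and [A3] only where stated.

**[A1]** The viscosity $\nu>0$ is constant and $J\in C^\infty(\mathbb R^2)$ is even. Moreover, $\varphi_0\in H^2(\Omega)$, $\mathbf u_0\in H^2(\Omega)^2\cap\mathbb V_{div}$ and $\mathbf u_d\in C([0,T];\mathbb G_{div})$.

**[A2]** $F$ and $m$ are smooth on an open interval $I$ containing $0$, $\varphi_0(\overline\Omega)$ and all $\Phi^i$. On $I$ we have $0<m\le m_1$ and $D:=mF''\ge\alpha>0$.

**[A3]** $I=\mathbb R$, $m'$ is bounded, and $D$ has at most polynomial growth.

For example, $m=1$ and $F(s)=\frac14(1-s^2)^2+\frac a2s^2$ with $a>1$ satisfy [A2] and [A3]. The potential $F_{\log}(s)=(1+s)\log(1+s)+(1-s)\log(1-s)$ satisfies [A2] on $(-1,1)$, with $m=1$ or $m=1-s^2$.

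**Definition 2.1.** A *strong solution* is a pair $(\varphi,\mathbf u)\in W_p\times\mathbb W$, for some $p\in(2,3)$, that solves (1.1) and satisfies $\varphi(\overline Q)\subset I$.

Let $\beta(s)=\int_0^sD$, $b=\beta^{-1}$, $w=\beta(\varphi)$, $\mathbf j=m(\varphi)\nabla J*\varphi$ and $\mathbf g=\varphi\mathbf u+\mathbf j$. The phase equation becomes

$$
\partial_t\varphi-\Delta w+\nabla\cdot\mathbf g=U\ \text{ in }Q,\qquad \partial_{\mathbf n}w=\mathbf j\cdot\mathbf n\ \text{ on }\Sigma.\tag{2.1}
$$

Up to a gradient, the force $\mu\nabla\varphi$ equals $\varphi\nabla J*\varphi$. We use the following classical results.

**(P1) Embeddings** [3, 13]. If $2\le p\le q<\infty$ and $1/q>1/p-1/4$, then $\nabla:W_p\to L^q(Q)$ and the trace $W_p\to Y_q$ are compact. The map $\nabla:W_2\to L^4(Q)$ is bounded, and $W_2$ embeds compactly in $L^q(Q)$ for all $q<\infty$. For $p>2$, $W_p$ embeds compactly in a Hölder space on $\overline Q$, multiplies $W_2$ into itself, and is an algebra on which smooth superposition operators act smoothly. For $p>4$ it embeds in some $C^{1+\gamma,(1+\gamma)/2}(\overline Q)$.

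**(P2) The Neumann problem** [3], [13, Ch. IV]. Let $a$ be positive and Hölder continuous on $\overline Q$. For $2\le p<3$, the map $\eta\mapsto(a\partial_t\eta-\Delta\eta,\partial_{\mathbf n}\eta,\eta(0))$ is an isomorphism from $W_p$ onto $L^p(Q)\times Y_p\times W^{2-2/p,p}(\Omega)$. Its bounds depend on $a$ only through $\min a$ and a Hölder norm. For solutions vanishing near $t=0$, the corresponding regularity estimates also hold for $p>3$ and in Hölder spaces.

**(P3) The fluid equation** [17, 18]. The map $\mathbf v\mapsto(\partial_t\mathbf v-\nu\mathbb P\Delta\mathbf v,\mathbf v(0))$ is an isomorphism from $\mathbb W$ onto $\mathbb PL^3(Q)^2\times\mathbb W|_{t=0}$, and $\mathbf u_0\in\mathbb W|_{t=0}$. Together with the two-dimensional theory of strong solutions, this shows that forces bounded in $L^3(Q)$ give unique Navier–Stokes solutions bounded in $\mathbb W$.

**(P4) The De Giorgi–Nash estimate** ([13, Ch. III], with reflection at the boundary). Let $\varphi$ be a bounded weak solution of $\partial_t\varphi=\nabla\cdot(a\nabla\varphi-\mathbf g)+U$ with zero flux and Hölder initial value. If $a>0$, if $a$, $1/a$ and $\mathbf g$ are bounded, and if $U\in L^p(Q)$ with $p>2$, then a Hölder norm of $\varphi$ on $\overline Q$ is bounded in terms of these data and $\|\varphi\|_{L^\infty}$.

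Finally, define

$$
\mathcal E(s,z)=\int_z^s(\beta(s')-\beta(z))\,ds',\qquad \mathcal R(s,z)=\beta(s)-\beta(z)-D(z)(s-z).
$$

For $z$ in a compact set $K\subset I$ and all $s\in I$,

$$
\frac\alpha2(s-z)^2\le\mathcal E(s,z)\le\frac1\alpha(\beta(s)-\beta(z))^2,\qquad
|\mathcal R(s,z)|\le C_K|\beta(s)-\beta(z)|\min\{1,|s-z|\}.\tag{2.2}
$$

These inequalities follow from $|\beta(s)-\beta(z)|\ge\alpha|s-z|$, together with Taylor's formula when $s$ is near $z$. Since $m$ is bounded, we also have $|m(s)-m(z)|\le C_K|s-z|$.

**Lemma 2.1** (A priori estimates). *A strong solution with $\|U\|_{L^2(Q)}\le R$ satisfies, for $2\le q<\infty$,*

$$
\|\varphi\|_{L^\infty(0,T;L^q)}+\|\nabla\varphi\|_{L^2(Q)}+\|\mathbf u\|_{\mathbb W}\le C_{R,q}.
$$

*In particular $\mathbf u$, $J*\varphi$ and each space derivative of $J*\varphi$ are bounded in terms of $R$.*

*Proof.* Test (2.1) with $\varphi$ and use $\|\mathbf j\|_{L^\infty}\le C\|\varphi\|$. This bounds $\varphi$ in $L^\infty(0,T;H)\cap L^2(0,T;V)$. Next test with $|\varphi|^{q-2}\varphi$ and put $v=|\varphi|^{q/2}$. Ladyzhenskaya's inequality gives

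$$
\frac d{dt}\|v\|^2+c\|\nabla v\|^2\le C(1+\|v\|^2)+C\|U\|(1+\|v\|\|v\|_V).
$$

Young's inequality and Gronwall's lemma yield the $L^q$ bound. The force $\varphi\nabla J*\varphi$ is then bounded in $L^3(Q)$, and (P3) applies. ∎

Let $\delta$ denote the difference between two such solutions. Both velocities are bounded, so testing the difference of the fluid equations with $\delta\mathbf u$ gives

$$
\frac d{dt}\|\delta\mathbf u\|^2+\nu\|\nabla\delta\mathbf u\|^2\le C_R\|\delta\mathbf u\|\big(\|\delta\mathbf u\|+\|\delta\varphi\|\big).\tag{2.3}
$$

**Lemma 2.2** (Stability). *Let $(\bar\varphi,\bar{\mathbf u})$ be a strong solution with control $\bar U$. There are $c,C>0$ such that every strong solution with $\|U-\bar U\|_{L^2(Q)}\le c$ satisfies*

$$
\|\beta(\varphi)-\beta(\bar\varphi)\|_{L^2(0,T;V)}\le C\|U-\bar U\|_{L^2(Q)}.
$$

*In particular, strong solutions are unique.*

*Proof.* We use (2.2) with $K=\bar\varphi(\overline Q)$. It gives $|\delta w|\le C|\delta\varphi|+C\,\delta w\,\delta\varphi$. By Poincaré's inequality and the mass balance,

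$$
\int_\Omega\delta w\,\delta\varphi\le C\|\nabla\delta w\|+C\|\delta w\|_{L^1(\Omega)}\|\delta U\|_{L^1(Q)}.
$$

For small $c$, these two estimates imply $\|\delta w\|_V\le C(\|\nabla\delta w\|+\|\delta\varphi\|)$. Testing the difference of the equations (2.1) with $\delta w$, we find

$$
\frac d{dt}\int_\Omega\mathcal E(\varphi,\bar\varphi)+\|\nabla\delta w\|^2=(\delta\mathbf g,\nabla\delta w)+(\delta U,\delta w)+\int_\Omega\mathcal R(\varphi,\bar\varphi)\,\partial_t\bar\varphi .
$$

Here $\|\delta\mathbf g\|\le C(\|\delta\varphi\|+\|\delta\mathbf u\|)$. Since $\bar\varphi\in W_p$ with $p>2$, the last integral is at most $C\|\partial_t\bar\varphi\|_{L^p}\|\delta w\|_V\|\delta\varphi\|$. We add (2.3) and conclude by Young's inequality, (2.2) and Gronwall's lemma. ∎

**Lemma 2.3** (Smoothing). *Consider strong solutions that are bounded in $W_p\times\mathbb W$ for a fixed $p>2$, with $\varphi$ taking values in a fixed compact subset of $I$. If $U=0$ for $t>T-\ell$, where $0<\ell<\min\{1,T\}$, then*

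$$
\|\varphi\|_{C^{2,1}(\overline\Omega\times[T-\ell/2,T])}\le C\ell^{-C}.
$$

*Proof.* For $t>T-\ell$ we have $b'(w)\partial_tw-\Delta w=-\nabla\cdot\mathbf g$, and $b'(w)$ is uniformly positive and Hölder continuous. By (P1), $\nabla\cdot\mathbf g$ is bounded in $L^q(Q)$ and $\mathbf j\cdot\mathbf n$ in $Y_q$ for some $q>4$. Apply (P2) to the product of $w$ and a time cutoff. This bounds $w$ in $W_q$, and hence in $C^{1+\gamma,(1+\gamma)/2}$, for $t>T-3\ell/4$.

On that interval, after decreasing $\gamma$, the norms of $\nabla\cdot\mathbf g$ in $C^{\gamma,\gamma/2}$ and of $\mathbf j\cdot\mathbf n$ in $C^{1+\gamma,(1+\gamma)/2}$ are bounded by powers of $1/\ell$. The Hölder estimate in (P2), with a second cutoff, finishes the proof. ∎

## 3. Pointwise Tracking Optimal Control of the Nonlocal System

### 3.1 Differentiability of the control to state operator

**Theorem 3.1** (Well-posedness and differentiability). *Assume [A1]–[A3] and let $2<p<3$. Every $U\in L^p(Q)$ has a unique strong solution $\mathcal S(U)$. The map $\mathcal S:L^p(Q)\to W_p\times\mathbb W$ is of class $C^\infty$ and is bounded on bounded sets. If $U_n\rightharpoonup U$ in $L^p(Q)$, then $\mathcal S(U_n)\to\mathcal S(U)$ uniformly on $\overline Q$.*

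*Proof.* **Step 1: boundedness.** Consider a solution in $W_p\times\mathbb W$ with $\|U\|_{L^2(Q)}\le R$. For $l\ge\|\varphi_0\|_{L^\infty}$, let $A_l$ be the measure of $\{\varphi>l\}\subset Q$. Testing (2.1) with $v=(\varphi-l)_+$ gives

$$
\|v\|_{L^4(Q)}^2\le C\big(\|v\|^2_{L^\infty(0,T;H)}+\|\nabla v\|_{L^2(Q)}^2\big)\le C_RA_l+C\|U\|_{L^p(Q)}\|v\|_{L^4(Q)}A_l^{3/4-1/p}.
$$

Hence $(l'-l)^4A_{l'}\le C_R(1+\|U\|_{L^p(Q)})^4A_l^{3-4/p}$ for $l'>l$. Since $3-4/p>1$, Stampacchia's lemma applies. Arguing in the same way for $-\varphi$, we obtain

$$
\|\varphi\|_{L^\infty(Q)}\le C_{R,p}(1+\|U\|_{L^p(Q)}).\tag{3.1}
$$

**Step 2: second derivatives.** Put $\bar D=1+\max\{D(s):|s|\le\|\varphi\|_{L^\infty(Q)}\}$ and $\mathbf q=\nabla w-\mathbf j$. As in [7, 8], we test (2.1) with $\partial_tw$:

$$
\int_\Omega D(\varphi)|\partial_t\varphi|^2+\frac12\frac d{dt}\|\mathbf q\|^2=-(\partial_t\mathbf j,\mathbf q)+(U-\mathbf u\cdot\nabla\varphi,\partial_tw).
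$$

The integration by parts is justified by mollifying $w$ and $\mathbf j$ in time, which preserves $\mathbf q\cdot\mathbf n=0$. We have $\|\partial_t\mathbf j\|\le C_R\|\partial_t\varphi\|$ and $\|\mathbf q\|_{L^2(Q)}\le C_R\bar D$. Integration in time, followed by elliptic regularity for (2.1), yields

$$
\|\partial_t\varphi\|_{L^2(Q)}+\|w\|_{L^2(0,T;H^2)}\le C_R\bar D.\tag{3.2}
$$

Let $U$ range over a bounded subset of $L^p(Q)$. By (3.1) and (3.2), $w$, $\varphi$ and $\mathbf j$ are bounded in $W_2\cap L^\infty(Q)$. Thus $\nabla\cdot\mathbf g$ is bounded in $L^p(Q)$ and $\mathbf j\cdot\mathbf n$ in $Y_p$. By (P4), $b'(w)$ is uniformly Hölder continuous. Now (P2) bounds $w$, and so $\varphi$, in $W_p$.

**Step 3: the linearised system.** Regard $(w,\mathbf u)$ as the unknown, with $\varphi=b(w)$, and define

$$
\mathcal F(w,\mathbf u)=\Big(\partial_t\varphi-\Delta w+\nabla\cdot\mathbf g,\ \ \partial_t\mathbf u+\mathbb P\big[-\nu\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u-\varphi\nabla J*\varphi\big],\ \ \partial_{\mathbf n}w-\mathbf j\cdot\mathbf n,\ \ w(0),\ \ \mathbf u(0)\Big).
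$$

By (P1), this is a smooth map from $W_p\times\mathbb W$ to

$$
Z_p=L^p(Q)\times\mathbb PL^3(Q)^2\times Y_p\times W^{2-2/p,p}(\Omega)\times\mathbb W|_{t=0}.
$$

Let $\mathcal L$ be its derivative at a solution. We claim that

$$
\mathcal L:W_s\times\mathbb W\to Z_s\ \text{ is an isomorphism for }s=p\text{ and for }s=2.\tag{3.3}
$$

The operator $(\eta,\mathbf v)\mapsto\mathcal L(\eta,\mathbf v)$ differs from the isomorphism given by (P2), with $a=b'(w)$, and (P3) by terms that are compact by (P1). These are $b''(w)(\partial_tw)\eta$, terms with at most one space derivative of $(\eta,\mathbf v)$, and the trace of the linearisation of $\mathbf j$, which belongs to $W_s$. So $\mathcal L$ is Fredholm of index zero.

Let $\mathcal N$ be the inverse of the Neumann operator $-\Delta$ on functions of mean zero, and put $\|\psi\|_*=\|\nabla\mathcal N\psi\|$. If $\mathcal L(\eta,\mathbf v)=0$, then $\psi=b'(w)\eta$ has mean zero. Testing its equation with $\mathcal N\psi$ gives

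$$
\frac12\frac d{dt}\|\psi\|_*^2+\alpha\|\psi\|^2\le C(\|\psi\|+\|\mathbf v\|)\|\psi\|_* .
$$

The pair $(\psi,\mathbf v)$ also satisfies (2.3) in place of $(\delta\varphi,\delta\mathbf u)$. Gronwall's lemma gives $(\psi,\mathbf v)=0$, which proves (3.3).

**Step 4: existence.** Consider the data $(\lambda U,\lambda\varphi_0,\lambda\mathbf u_0)$ for $\lambda\in[0,1]$. The set of $\lambda$ admitting a solution in $W_p\times\mathbb W$ contains $0$. It is open by (3.3) and the inverse function theorem. It is closed by the bounds of Step 2, which are uniform in $\lambda$, and by (P1). Hence it contains $1$.

Uniqueness follows from Lemma 2.2, and smoothness from the inverse function theorem. The last assertion follows from Step 2, compactness and uniqueness. ∎

The next estimate has a constant that depends only on the $L^2$ norms of the controls. This will allow us to let $M$ tend to infinity. Write $\mathcal J_1(U)=\mathcal T(U)+\frac12\|U\|_{L^2(Q)}^2$.

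**Lemma 3.2** (Hölder continuity of the tracking terms). *Assume [A1]–[A3]. If $U_1,U_2\in\mathcal U$ have $L^2(Q)$ norms at most $R$, then*

$$
|\mathcal T(U_1)-\mathcal T(U_2)|\le C_R\|U_1-U_2\|_{L^1(Q)}^{1/8}.
$$

*Proof.* It suffices to prove the same bound for $\mathcal S(U_1)-\mathcal S(U_2)$ in

$$
X=L^2(0,T;C(\overline\Omega))\times C([0,T];\mathbb G_{div}).
$$

The mean $a(t)$ of $\delta\varphi$ satisfies $|a|\le C\|\delta U\|_{L^1(Q)}$. By Lemma 2.1 and [A3],

$$
\|\delta w\|_{L^1}+\|\mathcal N(\delta\varphi-a)\|_{L^\infty}\le C_R,\qquad \|\delta\mathbf g\|\le C_R(\|\delta\varphi\|+\|\nabla\delta\mathbf u\|).
$$

Testing the difference of the equations (2.1) with $\mathcal N(\delta\varphi-a)$ therefore gives

$$
\frac12\frac d{dt}\|\delta\varphi-a\|_*^2+\alpha\|\delta\varphi\|^2\le C_R(\|\delta\varphi\|+\|\nabla\delta\mathbf u\|)\|\delta\varphi-a\|_*+C_R\big(|a|+\|\delta U\|_{L^1(\Omega)}\big).
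$$

With (2.3) and Gronwall's lemma, we get

$$
\|\delta\varphi\|^2_{L^2(Q)}+\sup_t\|\delta\mathbf u\|^2\le C_R\|\delta U\|_{L^1(Q)}.
$$

Suppose first that $|U_1|,|U_2|\le N$ with $N\ge1$. Then $\|U_i\|_{L^p(Q)}\le R^{2/p}N^{1-2/p}$. Taking $p$ close to $2$ in (3.1) and using the polynomial growth of $D$, we get $\bar D\le C_RN^{1/8}$ for both solutions. We have $\alpha|\delta\varphi|\le|\delta w|\le C_RN^{1/8}|\delta\varphi|$. Agmon's inequality for $\delta w$ and (3.2) now give

$$
\|\mathcal S(U_1)-\mathcal S(U_2)\|_X\le C_RN^{1/8}\|U_1-U_2\|_{L^1(Q)}^{1/4}.\tag{3.4}
$$

For general $U$ we have $\|\Pi_{2N}U-\Pi_NU\|_{L^1(Q)}\le R^2/N$. Apply (3.4) at the levels $2^jN$ and sum over $j$. Since $\mathcal S$ is continuous on $L^p(Q)$, this gives

$$
\|\mathcal S(U)-\mathcal S(\Pi_NU)\|_X\le C_RN^{-1/8}.
$$

Combine this with (3.4) for $\Pi_NU_1$ and $\Pi_NU_2$, and choose $N=\max\{1,\|\delta U\|_{L^1(Q)}^{-1}\}$. ∎

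### 3.2 First order necessary optimality condition

**Theorem 3.3** (Optimality condition and integrability of the adjoint). *Assume [A1]–[A3], and let $l\in\{1,2\}$ and $M>0$. Then $\mathcal J_l$ has a minimiser on $\mathcal U_M$. For each minimiser $\bar U$, with state $(\bar\varphi,\bar{\mathbf u})$, there is a unique $\xi\in\bigcap_{1\le q<2}L^q(Q)$ such that*

$$
\begin{aligned}
\int_Q\xi h={}&\sum_i\int_0^T(\bar\varphi(x_i,t)-\Phi^i)\psi(x_i,t)\,dt+\int_Q(\bar{\mathbf u}-\mathbf u_d)\cdot\mathbf v+\big(\bar{\mathbf u}(T)-\mathbf u_d(T),\mathbf v(T)\big)\\
&+(l-1)\sum_i(\bar\varphi(x_i,T)-\Phi^i)\psi(x_i,T)
\end{aligned}\tag{3.5}
$$

*for all $h\in\mathcal U$, where $(\psi,\mathbf v)=\mathcal S'(\bar U)h$. Moreover, $\bar U=\Pi_M(-\xi)$.*

*For $l=1$ we have $\xi\in L^2(Q)$. For $l=2$ we have $\xi\in L^2(Q)$ if and only if $\bar\varphi(x_i,T)=\Phi^i$ for every $i$.*

Identity (3.5) is the transposition formula of [4].

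*Proof.* Existence follows from the last assertion of Theorem 3.1 by the direct method. The right side of (3.5) is a bounded functional on $L^p(Q)$ for every $p\in(2,3)$, and this defines $\xi$. Minimality gives $\int_Q(\xi+\bar U)(U-\bar U)\ge0$ for all $U\in\mathcal U_M$, which is the projection formula.

By (3.3) with $s=2$, the first line of (3.5) is bounded by $C\|h\|_{L^2(Q)}$. It remains to show that the last sum admits no such bound when $\bar\varphi(x_i,T)\neq\Phi^i$ for some $i$.

Let $\chi\in C_c^\infty(\mathbb R^3)$ have small support and equal $1$ near the origin. Put

$$
\eta_n(x,t)=\frac1n\sum_{j=1}^n\chi\big(2^j(x-x_i),4^j(T-t)\big).
$$

The supports of the derivatives of the summands have bounded overlap, so $\|\eta_n\|_{W_2}\le Cn^{-1/2}$. Also $\eta_n(x_i,T)=1$, and $\eta_n$ vanishes near $\Sigma$, near $t=0$ and near the other sensors.

Write $\mathcal L(\eta_n,\mathbf 0)=(h_n,\mathbf f_n,g_n,0,\mathbf 0)$. Then $h_n\in L^p(Q)$, $h_n\to0$ in $L^2(Q)$ and $\mathbf f_n\to0$ in $L^3(Q)$. Since $\partial_{\mathbf n}\eta_n=0$, the term $g_n$ is the trace of a function tending to zero in $W_2$. Thus $g_n\to0$ in $Y_p$.

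By (3.3) with $s=p$, $\mathcal L^{-1}(0,\mathbf f_n,g_n,0,\mathbf 0)\to0$ uniformly. So the linearised state $\psi_n$ for the direction $h_n$ satisfies $\psi_n(x_i,T)\to1/D(\bar\varphi(x_i,T))$, and $\psi_n(x_j,T)\to0$ for $j\ne i$. The last sum in (3.5) therefore has a nonzero limit, while $\|h_n\|_{L^2(Q)}\to0$. ∎

## 4. The Cost of Terminal Time Point Values

In this section [A3] is not assumed. Define

$$
\mathcal C(M)=\inf\Big\{\tfrac12\|U\|_{L^2(Q)}^2:\ U\in\mathcal U_M\text{ has a strong solution with }\varphi(x_i,T)=\Phi^i\text{ for all }i\Big\}.
$$

**Theorem 4.1** (Sharp cost). *Assume [A1] and [A2], and suppose that $U=0$ has a strong solution $(\varphi^0,\mathbf u^0)$. Then*

$$
\lim_{M\to\infty}\mathcal C(M)\log M=4\pi\sum_{i=1}^kd\big(\varphi^0(x_i,T),\Phi^i\big)^2 .
$$

The solution $\varphi^0$ exists under [A3]. It also exists for every potential when $\varphi_0=0$, since then $\varphi^0\equiv0$. For $F_{\log}$ with $m=1$, the limit is

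$$
8\pi\sum_i\big(\arcsin\Phi^i-\arcsin\varphi^0(x_i,T)\big)^2 .
$$

### 4.1 The lower bound

Fix $x_0\in\Omega$. Write $Q_r=B_r(x_0)\times(T-r^2,T)$, and fix $r_*\le1$ with $Q_{r_*}\subset Q$. Let $K\subset I$ be compact, and consider a strong solution with $\|U\|_{L^2(Q)}\le R$. For $z\in K$, put

$$
\varphi_z=(\varphi-z)_+,\qquad w_z=(w-\beta(z))_+,\qquad \mathbf g_z=\varphi_z\mathbf u+\big(m(z+\varphi_z)-m(z)\big)\nabla J*\varphi .
$$

We have $\mathbf 1_{\{\varphi>z\}}\nabla\cdot\mathbf g=\nabla\cdot\mathbf g_z+\mathbf 1_{\{\varphi>z\}}m(z)\Delta J*\varphi$. Kato's inequality $\Delta w_z\ge\mathbf 1_{\{\varphi>z\}}\Delta w$ and Lemma 2.1 therefore give, in distributions,

$$
\partial_t\varphi_z-\Delta w_z+\nabla\cdot\mathbf g_z\le P:=|U|+C_1,\qquad|\mathbf g_z|\le C\varphi_z .\tag{4.1}
$$

The constants depend on the solution only through $K$ and $R$. We measure the solution above the level $z$, and the source, by

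$$
e(z,r)=r^{-2}\|w_z\|_{L^2(Q_r)},\qquad f(r)=r^{-1/2}\|P\|_{L^2_tL^{4/3}_x(Q_{2r})}.
$$

Since $\||x|^{-1/4}\|_{L^4(B_{2r}(0))}=Cr^{1/4}$, Hölder's inequality gives

$$
f(r)^2\le C\int_{Q_{2r}}\Big(\frac{|x-x_0|}r\Big)^{1/2}P^2\le C\|P\|^2_{L^2(Q_{2r})}.\tag{4.2}
$$

**Lemma 4.2** (One step of the iteration). *There is $C_*=C_*(K,R)$ with the following property. For every $\tau\in(0,1/4]$ there is $\epsilon_\tau\in(0,r_*/2)$ such that, if $z\in K$ and*

$$
r+e(z,r)+\|P\|_{L^2(Q_{2r})}\le\epsilon_\tau,
$$

*then some $\tilde z\in I$ with $\tilde z\ge z$ satisfies*

$$
d(z,\tilde z)\le A_\tau\|P\|_{L^2(Q_r\setminus Q_{\tau r})}+C_*\big(e(z,r)+f(r)\big),\qquad A_\tau=\sqrt{\frac{\log(1/\tau)}{4\pi}}+C_*,\tag{4.3}
$$

$$
e(\tilde z,\tau r)\le\tfrac12\big(e(z,r)+f(r)\big)+C_*f(\tau r).\tag{4.4}
$$

*Proof.* The constants $C$ in this proof do not depend on $\tau$. Put $E=e(z,r)+f(r)$ and $D_0=D(z)$. We may assume $E\le1$.

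Rescale $Q_r$ parabolically to $Q_1=B_1\times(-1,0)$. This replaces $P$ by $r^2P$ and $\mathbf g_z$ by $r\mathbf g_z$, and it preserves the $L^2$ norms of the source. Keeping the same names, we have

$$
\|w_z\|_{L^2(Q_1)}+\|P\|_{L^2_tL^{4/3}_x(Q_1)}\le E,\qquad\|\mathbf g_z\|_{L^2(Q_1)}\le CrE .
$$

Test (4.1) with $w_z\chi^2$, where $\chi$ equals $1$ on $Q_{1/2}$ and vanishes near the parabolic boundary of $Q_1$. We use $w_z\partial_t\varphi_z=\partial_t\mathcal E(z+\varphi_z,z)$, the bounds (2.2) and the embedding $H_0^1(B_1)\subset L^4(B_1)$. This gives

$$
\|\varphi_z\|_{L^\infty_tL^2_x(Q_{1/2})}+\|w_z\|_{L^2_tL^4_x(Q_{1/2})}\le CE .
$$

By (2.2), the remainder $\mathcal R=w_z-D_0\varphi_z$ satisfies $|\mathcal R|\le Cw_z\varphi_z^{1/2}$. Hence

$$
\|\mathcal R\|_{L^2(Q_{1/2})}\le CE^{3/2}.\tag{4.5}
$$

Let $v_1,v_2,v_3$ solve the equation with operator $\partial_t-D_0\Delta$ on $\mathbb R^2\times(-1,0)$, with zero initial values and respective right sides

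$$
P\mathbf 1_{Q_1\setminus Q_{2\tau}},\qquad P\mathbf 1_{Q_{2\tau}},\qquad\Delta(\mathcal R\mathbf 1_{Q_{1/2}})-\nabla\cdot(\mathbf g_z\mathbf 1_{Q_1}).
$$

Convolution with $G_{D_0s}$ maps $L^{4/3}$ to $L^2$ with norm at most $Cs^{-1/4}$. Using this for $v_1$ and $v_2$, and Plancherel's theorem for $v_3$, we obtain

$$
\|v_1+v_2\|_{L^2}\le CE,\qquad\tau^{-2}\|v_2\|_{L^2}\le Cf(\tau r),\qquad\|v_3\|_{L^2}\le C(E^{1/2}+r)E .\tag{4.6}
$$

By (4.1), $v_0=\varphi_z-v_1-v_2-v_3$ is a subsolution of $\partial_t-D_0\Delta$ in $Q_{1/2}$. Its norm in $L^2(Q_{1/2})$ is at most $CE$. The local maximum principle gives $v_0\le CE$ in $Q_{1/4}$.

We next bound $v_1$ at $(x,t)\in Q_\tau$. If $(x',t')\in Q_1\setminus Q_{2\tau}$ and $0<t-t'<\tau^2$, then $|x-x'|\ge\tau$. So the squared $L^2$ norm of the heat kernel over the support of the source is at most

$$
\int_{\tau^2}^1\frac{ds}{8\pi D_0s}+\int_0^{\tau^2}\!\!\int_{|y|\ge\tau}G_{D_0s}(y)^2\,dy\,ds\le\frac{\log(1/\tau)}{4\pi D_0}+C .
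$$

By the Cauchy–Schwarz inequality, we conclude that in $Q_\tau$

$$
w_z\le c+D_0(v_2+v_3)+\mathcal R,\qquad c:=\sqrt{D_0}\Big(\sqrt{\frac{\log(1/\tau)}{4\pi}}+C\Big)\|P\|_{L^2(Q_1\setminus Q_\tau)}+CE .
$$

For small $\epsilon_\tau$ we can define $\tilde z$, in a fixed compact neighbourhood of $K$ in $I$, by $\beta(\tilde z)=\beta(z)+c$. Then

$$
d(z,\tilde z)=\int_{\beta(z)}^{\beta(z)+c}\frac{ds}{\sqrt{D(b(s))}}\le(1+Cc)\frac c{\sqrt{D_0}} .
$$

This gives (4.3) once $\epsilon_\tau$ is so small that $c\sqrt{\log(1/\tau)}\le1$. Finally, (4.5) and (4.6) give

$$
e(\tilde z,\tau r)\le Cf(\tau r)+C\tau^{-2}(E^{1/2}+r)E .
$$

This implies (4.4) after a further decrease of $\epsilon_\tau$. ∎

**Proposition 4.3** (Lower bound at one sensor). *Let $U_n\in\mathcal U_{M_n}$, where $M_n\to\infty$, and let $U_n\to\bar U$ in $L^2(Q)$. Suppose that $U_n$ and $\bar U$ have strong solutions $\varphi_n$ and $\bar\varphi$, and that $\varphi_n(x_0,T)\to\Phi\in I$. Suppose also that, for some $\gamma\in(0,1]$, $C_0>0$ and positive $\rho_n\to0$,*

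$$
\|U_n\|_{L^2(Q_r)}\le C_0r^\gamma\qquad\text{for }\rho_n\le r\le r_* .\tag{4.7}
$$

*Then*

$$
\liminf_{n\to\infty}\ (\log M_n)\,\|U_n\|^2_{L^2(Q_{\rho_n})}\ge8\pi\,d\big(\bar\varphi(x_0,T),\Phi\big)^2 .
$$

*Proof.* Put $z_0=\bar\varphi(x_0,T)$ and $\Lambda_n=\log M_n$. There is nothing to prove if $\Phi=z_0$. The assumptions are preserved by the change of sign $\varphi\mapsto-\varphi$, so we may suppose $\Phi>z_0$. Passing to a subsequence that realises the lower limit, we may also suppose

$$
\sqrt{\Lambda_n}\,\|U_n\|_{L^2(Q_{\rho_n})}\to a<\infty .
$$

Let $K=[z_0,\Phi]$. Fix $\Phi'\in(z_0,\Phi)$ and $\tau\in(0,1/4]$.

**Step 1: the iteration.** For a small $r_0$, put $r_j=\tau^jr_0$ and $\omega(r_0)=\sup_{Q_{r_0}}|\beta(\bar\varphi)-\beta(z_0)|$. For the $n$-th solution, let

$$
f_j=f(r_j),\qquad p_j=\|P\|_{L^2(Q_{r_j}\setminus Q_{r_{j+1}})} .
$$

Starting from $z_0$, we apply Lemma 4.2 at the radius $r_j$ as long as $z_j<\Phi'$. We set $z_{j+1}=\tilde z_j$ and $e_j=e(z_j,r_j)$.

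We check that the lemma applies. By Lemma 2.2, $\limsup_ne_0\le C\omega(r_0)$. By (4.7) and (4.2), $\|P\|_{L^2(Q_{2r_j})}+f_j\le Cr_0^\gamma$ for all $j$ when $n$ is large. Then (4.4) gives $e_j\le e_0+Cr_0^\gamma$ by induction. So the smallness condition holds at every step if $r_0$ is small and $n$ is large.

The iteration must stop. Otherwise $z_j<\Phi'$ for all $j$. Since $P$ is bounded, $f_j\to0$, and (4.4) gives $e_j\to0$. By continuity of $\varphi_n$, this forces $\varphi_n(x_0,T)\le\Phi'$, which is false for large $n$.

Summing (4.4) up to the stopping index gives $\sum e_j\le2e_0+C\sum f_j$. Summing (4.3) then gives

$$
d(z_0,\Phi')\le A_\tau\sum_{j\ge0}p_j+C\sum_{j\ge0}f_j+Ce_0,\tag{4.8}
$$

with $C$ independent of $\tau$, $r_0$ and $n$.

**Step 2: summation over the scales.** The quantities $p_j$ and $f_j$ are seminorms of $P=|U_n|+C_1$. The constant $C_1$ contributes at most $Cr_0^2$ to each sum. For the contribution of $|U_n|$, we divide the indices into three groups.

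- The indices with $2r_j>\rho_n$ contribute at most $Cr_0^\gamma$, by (4.7) and (4.2).
- The indices with $r_j^2<1/(M_n\Lambda_n)$ contribute at most $C\sum M_nr_j^2\le C/\Lambda_n$.
- The number of remaining indices is at most
$$
N_n=1+\frac{\log(M_n\Lambda_n)}{2\log(1/\tau)}.
$$

In the third group all cylinders lie in $Q_{\rho_n}$. The sets $Q_{r_j}\setminus Q_{r_{j+1}}$ are disjoint. Moreover, uniformly in $\tau\le1/4$,

$$
\sum_{j:\,2r_j>|x-x_0|}\Big(\frac{|x-x_0|}{r_j}\Big)^{1/2}\le C .
$$

By (4.2) and the Cauchy–Schwarz inequality, this group contributes at most $\sqrt{N_n}\|U_n\|_{L^2(Q_{\rho_n})}$ to $\sum p_j$, and at most $C$ times that amount to $\sum f_j$.

Letting $n\to\infty$ in (4.8), we arrive at

$$
d(z_0,\Phi')\le\frac{A_\tau+C}{\sqrt{2\log(1/\tau)}}\,a+C_\tau r_0^\gamma+C\omega(r_0).
$$

Let $r_0\to0$, then $\tau\to0$, and finally $\Phi'\to\Phi$. The result is $d(z_0,\Phi)\le a/\sqrt{8\pi}$. ∎

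### 4.2 Construction of asymptotically optimal controls

**Proposition 4.4** (Upper bound). *For large $M$, let $U_M\in\mathcal U_M$ vanish for $t>T-\Lambda^{-32}$ and have a strong solution $(\varphi_M,\mathbf u_M)$. Suppose that these solutions are bounded in $W_p\times\mathbb W$ for a fixed $p>2$, that the $\varphi_M$ take values in a fixed compact subset of $I$, and that $\varphi_M(x_i,T)\to z_i$.*

*Then for each $\epsilon>0$ there is $\theta>0$ with the following property. For all large $M$, some $\tilde U_M\in\mathcal U_M$ has a strong solution with $\tilde\varphi(x_i,T)=\Phi^i$ for all $i$, agrees with $U_M$ for $t<T-M^{-\theta/2}$, and satisfies*

$$
\Lambda\|\tilde U_M-U_M\|^2_{L^2(Q)}\le8\pi\sum_id(z_i,\Phi^i)^2+\epsilon .
$$

*Proof.* We prescribe the state and read off the control. By Lemma 2.3, the $C^{2,1}$ norm of $\varphi_M$ for $t\ge T-M^{-\theta/2}$ is $O(\Lambda^C)$.

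**Step 1: the profile at a sensor.** A monotone path $\zeta$ from $z_i$ to $\Phi^i$ with constant speed in the metric $d$ satisfies $\int_0^1D(\zeta)\zeta'^2=d(z_i,\Phi^i)^2$. By approximation, we can choose $\theta\in(0,1/2)$ and smooth functions $\kappa_i:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,\theta]$ and to $1$ on $[1-\theta,\infty)$, such that $\zeta_i=z_i+(\Phi^i-z_i)\kappa_i$ satisfy

$$
8\pi\sum_i\int_0^1D(\zeta_i)\zeta_i'^2\,ds\le8\pi\sum_id(z_i,\Phi^i)^2+\frac\epsilon2 .\tag{4.9}
$$

Define

$$
\Gamma(x,\sigma)=-\log\sigma-\int_0^{|x|^2/4\sigma}\frac{1-e^{-s}}s\,ds .
$$

This function extends smoothly to $\sigma=0$ for $x\ne0$. Direct computation gives

$$
\partial_\sigma\Gamma=\Delta\Gamma=-4\pi G_\sigma,\qquad|\Gamma+\log(|x|^2+\sigma)|\le C,\qquad G_\sigma+|\nabla\Gamma|^2\le\frac C{|x|^2+\sigma}.\tag{4.10}
$$

We adapt the time variable to the diffusivity along the path by setting

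$$
a_i(t)=D\Big(\zeta_i\Big(\frac1\Lambda\log\frac1{T-t}\Big)\Big),\qquad\sigma_i(t)=\int_t^Ta_i .
$$

With $Z_i=(\Phi^i-\varphi_M(x_i,T))\kappa_i$, let

$$
\psi_i(x,t)=Z_i\big(\Lambda^{-1}\Gamma(x-x_i,\sigma_i(t))\big),\qquad\psi=\sum_i\psi_i .
$$

Put $\varrho_i^2=|x-x_i|^2+T-t$. Since $\sigma_i$ is comparable to $T-t$, the function $\psi_i$ is smooth and is supported in $\{\varrho_i^2\le CM^{-\theta}\}$. It equals $\Phi^i-\varphi_M(x_i,T)$ near $(x_i,T)$. Its derivatives are supported in

$$
S_i=\{cM^{\theta-1}\le\varrho_i^2\le CM^{-\theta}\}.
$$

By (4.10), with $Z_i'$ evaluated at $\Gamma/\Lambda$, we have on $S_i$

$$
\partial_t\psi_i=\frac{4\pi a_iZ_i'}\Lambda G_{\sigma_i},\qquad\Delta\psi_i=-\frac{4\pi Z_i'}\Lambda G_{\sigma_i}+O\Big(\frac1{\Lambda^2\varrho_i^2}\Big),\qquad|\nabla\psi_i|\le\frac C{\Lambda\varrho_i}.\tag{4.11}
$$

In particular, $\|\psi(t)\|_{L^1}\le CM^{-\theta}$ and $\|\partial_t\psi(t)\|_{L^1}\le C$.

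**Step 2: the boundary condition.** The convolution $J*\psi$ reaches the boundary, so a correction is needed. Fix a smooth field $\boldsymbol\omega$ that vanishes near the sensors and satisfies $\boldsymbol\omega=\mathbf 0$ and $\partial_{\mathbf n}\boldsymbol\omega=\mathbf n$ on $\partial\Omega$. By supporting it in a thin collar, we make $\|\boldsymbol\omega\|_{L^1}$ as small as we wish. Since $1/F''\le m_1/\alpha$, the linear equation

$$
y=\frac{\boldsymbol\omega\cdot\nabla J*(\psi+y)}{F''(\varphi_M)}\tag{4.12}
$$

can then be solved at each time by a Neumann series in $L^1(\Omega)$. The solution satisfies

$$
\|y\|_{L^1}\le\|\psi\|_{L^1},\qquad \|\partial_ty\|_{L^1}\le C\|\partial_t\psi\|_{L^1}+C\Lambda^C\|\psi\|_{L^1}\le C .
$$

Inserting these bounds in (4.12), we see that $y\to0$ uniformly and that $y$ is bounded in $C^{2,1}$. Also, $y(t)=0$ whenever $\psi(t)=0$.

Put $\tilde\varphi=\varphi_M+\psi+y$. For large $M$ it takes values in a fixed compact subset of $I$, and $\tilde\varphi(x_i,T)=\Phi^i$. On $\Sigma$ we have $y=0$ and $F''(\varphi_M)\partial_{\mathbf n}y=\partial_{\mathbf n}J*(\psi+y)$. Hence $\partial_{\mathbf n}(F'(\tilde\varphi)-J*\tilde\varphi)=0$.

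**Step 3: the control.** Let $\tilde{\mathbf u}$ solve the Navier–Stokes equations with force $\tilde\varphi\nabla J*\tilde\varphi$ and initial value $\mathbf u_0$. By (P3) it is bounded uniformly in $M$. Define

$$
\tilde U_M=\partial_t\tilde\varphi+\tilde{\mathbf u}\cdot\nabla\tilde\varphi-D(\tilde\varphi)\Delta\tilde\varphi-D'(\tilde\varphi)|\nabla\tilde\varphi|^2+\nabla\cdot(m(\tilde\varphi)\nabla J*\tilde\varphi).
$$

Then $(\tilde\varphi,\tilde{\mathbf u})$ is a strong solution, and $\tilde U_M=U_M$ for $t<T-M^{-\theta/2}$. For later times $U_M=0$, and (4.11) gives

$$
\tilde U_M=\sum_i\Big[B_i+O\Big(\frac{\mathbf 1_{S_i}}{\Lambda^2\varrho_i^2}\Big)\Big]+O(\Lambda^C),\qquad B_i=\frac{4\pi Z_i'}\Lambda\big(a_i+D(\tilde\varphi)\big)G_{\sigma_i}(x-x_i).
$$

On this time interval $|\tilde U_M|\le CM^{1-\theta}$, so $\tilde U_M\in\mathcal U_M$ for large $M$. Since $\int_{S_i}\varrho_i^{-4}\le C\Lambda$, the error terms have squared $L^2$ norm $O(\Lambda^{-3}+\Lambda^CM^{-\theta/2})=o(1/\Lambda)$.

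To evaluate $B_i$, substitute $T-t=M^{-s}$ and $x=x_i+\sqrt{\sigma_i}\,x'$. The range $s>2$ contributes $O(M^{-2\theta})$ to $\int B_i^2$. Hence

$$
\Lambda\int_QB_i^2=16\pi^2\int_{\theta/2}^2\int_{\mathbb R^2}Z_i'(\Gamma/\Lambda)^2\big(a_i+D(\tilde\varphi)\big)^2\,\frac{T-t}{\sigma_i}\,G_1(x')^2\,dx'\,ds+o(1).
$$

The integrand is at most $CG_1(x')^2$. For fixed $(s,x')$ we have $a_i=D(\zeta_i(s))$ and, as $M\to\infty$,

$$
\Gamma/\Lambda\to s,\qquad\tilde\varphi\to\zeta_i(s),\qquad\frac{\sigma_i}{T-t}\to D(\zeta_i(s)).
$$

Since $\int G_1^2=1/(8\pi)$, dominated convergence gives

$$
\Lambda\int_QB_i^2\to8\pi\int_0^1D(\zeta_i)\zeta_i'^2\,ds .
$$

The $B_i$ have disjoint supports, so (4.9) completes the proof. ∎

*Proof of Theorem 4.1.* Proposition 4.4 with $U_M=0$ gives the required upper limit. In particular, $\mathcal C(M)\le C/\Lambda$ for large $M$.

Let $M_n\to\infty$, and choose admissible controls with $\frac12\|U_n\|^2_{L^2(Q)}\le\mathcal C(M_n)+\Lambda_n^{-2}$. Then $U_n\to0$ in $L^2(Q)$, and (4.7) holds with $\rho_n=1/\Lambda_n$ and $\gamma=1/2$. The cylinders $Q_{\rho_n}$ around distinct sensors are eventually disjoint. Summing Proposition 4.3 over the sensors gives the required lower limit. ∎

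## 5. Terminal Time Pointwise Tracking with a Large Control Bound

In this section we assume [A1]–[A3]. Put

$$
\mathcal V_1=\inf_{\mathcal U}\mathcal J_1,\qquad\mathcal V_2(M)=\min_{\mathcal U_M}\mathcal J_2 .
$$

In [4] the controls are also required to lie in $L^2(0,T;V)$. That requirement does not change these infima, by Theorem 3.1 and density of smooth controls.

**Lemma 5.1** (The problem without terminal sensors). *Let $p_0=2+\frac1{16}$. The set $\mathcal O$ of minimisers of $\mathcal J_1$ on $\mathcal U$ is a nonempty, weakly compact subset of $L^{p_0}(Q)$. Every minimising sequence has a subsequence converging in $L^2(Q)$ to an element of $\mathcal O$. If $\mathcal J_1(U)\le\mathcal V_1+\epsilon$ with $0\le\epsilon\le1$, then*

$$
\int_{T-r^2}^T\|U\|^2dt\le2\epsilon+Cr^{1/8}\qquad\text{for }0<r^2<T.\tag{5.1}
$$

*Proof.* Such controls are bounded in $L^2(Q)$. Compare $U$ with $U\mathbf 1_{\{t<T-r^2\}}$ and with $\Pi_NU$. These differ from $U$ in $L^1(Q)$ by at most $Cr$ and $C/N$, respectively. Lemma 3.2 therefore gives (5.1) and

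$$
\int_Q(U^2-N^2)_+\le2\epsilon+CN^{-1/8}\qquad(N\ge1).\tag{5.2}
$$

Let $\mathcal J_1(U_n)\le\mathcal V_1+\epsilon_n$ with $0<\epsilon_n\to0$, and put $\hat U_n=\Pi_{\epsilon_n^{-8}}U_n$. By (5.2), $U_n-\hat U_n\to0$ in $L^2(Q)$, and

$$
|\{|\hat U_n|>2N\}|\le CN^{-2-1/8}\qquad\text{for all }N\ge1 .
$$

So $\hat U_n$ is a minimising sequence that is bounded in $L^{p_0}(Q)$. Along a subsequence it has a weak limit $\bar U$, and $\mathcal T(\hat U_n)\to\mathcal T(\bar U)$ by Theorem 3.1. It follows that $\bar U\in\mathcal O$ and that the $L^2$ norms converge. The convergence is therefore strong in $L^2(Q)$.

With $\epsilon=0$, (5.2) bounds $\mathcal O$ in $L^{p_0}(Q)$. The same limit argument shows that $\mathcal O$ is weakly compact. ∎

By Lemma 5.1 and Theorem 3.1, the following minimum is attained, where $\bar\varphi$ denotes the state of $\bar U$:

$$
\Theta=\min_{\bar U\in\mathcal O}\ \sum_{i=1}^kd\big(\bar\varphi(x_i,T),\Phi^i\big)^2 .\tag{5.3}
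$$

**Theorem 5.2** (Sharp effect of the terminal sensors). *Assume [A1]–[A3]. Then*

$$
\mathcal V_2(M)=\mathcal V_1+\frac{4\pi\Theta+o(1)}{\log M}\qquad\text{as }M\to\infty .\tag{5.4}
$$

*Moreover, the following statements hold.*

*(i) Let $U_n$ minimise $\mathcal J_2$ on $\mathcal U_{M_n}$, where $M_n\to\infty$. Then $\varphi_n(x_i,T)-\Phi^i=o((\log M_n)^{-1/2})$ for every $i$. A subsequence of $U_n$ converges in $L^2(Q)$ to a minimiser of $\mathcal J_1$ that attains (5.3).*

*(ii) The infimum of $\mathcal J_2$ on $\mathcal U$ equals $\mathcal V_1$. It is attained if and only if $\Theta=0$.*

*Proof.* **Upper bound.** Let $\bar U$ attain (5.3), and put

$$
U_M=(\Pi_M\bar U)\mathbf 1_{\{t<T-\Lambda^{-32}\}}.
$$

Then $U_M\to\bar U$ in $L^{p_0}(Q)$ and $\|U_M-\bar U\|_{L^1(Q)}\le C\Lambda^{-16}$. Lemma 3.2 gives $\mathcal J_1(U_M)\le\mathcal V_1+C\Lambda^{-2}$.

By Theorem 3.1, Proposition 4.4 applies with $z_i=\bar\varphi(x_i,T)$. The correction $\tilde U_M-U_M$ has $L^1$ norm $O(M^{-\theta/4})$, and its support is disjoint from that of $U_M$. The terminal penalty of $\tilde U_M$ is zero. Using Lemma 3.2 again, we get

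$$
\mathcal J_2(\tilde U_M)\le\mathcal V_1+\frac{4\pi\Theta+\epsilon+o(1)}\Lambda .
$$

Since $\epsilon$ is arbitrary,

$$
\limsup_{M\to\infty}\Lambda\,(\mathcal V_2(M)-\mathcal V_1)\le4\pi\Theta.\tag{5.5}
$$

**Lower bound.** Let $U_n$ be as in (i), and put $\epsilon_n=\mathcal J_1(U_n)-\mathcal V_1\ge0$. By (5.5),

$$
\mathcal V_2(M_n)-\mathcal V_1=\epsilon_n+\frac12\sum_i(\varphi_n(x_i,T)-\Phi^i)^2\le\frac C{\Lambda_n}.\tag{5.6}
$$

Thus $\varphi_n(x_i,T)\to\Phi^i$. By Lemma 5.1, a subsequence of $U_n$ converges in $L^2(Q)$ to some $\bar U\in\mathcal O$.

Take $\rho_n=\Lambda_n^{-16}$. For $r\ge\rho_n$ we have $\epsilon_n\le Cr^{1/16}$, so (5.1) implies (4.7) with $\gamma=1/32$. At $r=\rho_n$, (5.1) gives

$$
\Lambda_n\int_{T-\rho_n^2}^T\|U_n\|^2dt\le2\Lambda_n\epsilon_n+\frac C{\Lambda_n}.
$$

Applying Proposition 4.3 at each sensor, we obtain

$$
\liminf_{n\to\infty}\Lambda_n\epsilon_n\ge4\pi\sum_id\big(\bar\varphi(x_i,T),\Phi^i\big)^2\ge4\pi\Theta .
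$$

This argument applies to every subsequence. Comparison with (5.5) and (5.6) proves (5.4) and (i).

Since $\mathcal J_2\ge\mathcal J_1$, (5.4) shows that $\inf_{\mathcal U}\mathcal J_2=\mathcal V_1$. A control attains this value exactly when it belongs to $\mathcal O$ and meets all terminal targets. This proves (ii). ∎

**Remark** (Examples with $\Theta>0$). Fix the data on the time interval $[0,1]$, and suppose that $\Phi^i\ne\varphi_0(x_i)$ for some $i$. For $T\le1$, extend controls by zero to $(0,1)$. The constants in Lemma 3.2 and in (5.2) are then independent of $T$. So the minimisers of $\mathcal J_1$ are bounded in $L^{p_0}(\Omega\times(0,1))$, and their states are equicontinuous. Consequently,

$$
\Theta\to\sum_id(\varphi_0(x_i),\Phi^i)^2>0\qquad\text{as }T\to0 .
$$

Thus $\mathcal J_2$ has no minimiser on $\mathcal U$ for any sufficiently short horizon. In the same way, for fixed $M$ and small $T$, every control in $\mathcal U_M$ misses a terminal target. By Theorem 3.3, the adjoint of $\mathcal J_2$ then fails to belong to $L^2(Q)$.

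### Concluding Remarks

Under [A1]–[A3], the first problem of [4] extends to the nonlocal system, and it has a solution even without control bounds. The second problem extends when the controls are bounded, but the contribution of its terminal term is governed by the bound through (5.4).

We have not treated variable viscosity or singular kernels. For singular potentials we have proved the cost law of Theorem 4.1 among strong solutions, but not the expansion (5.4). That would require substitutes for Theorem 3.1 and Lemma 3.2.
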